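# Koopman Models of Linear Dimension for Block-Oriented Feedback Networks with Bounded Rates and Incremental Peak Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedforward interconnections of linear and polynomial blocks have exact finite Koopman embeddings. The known construction uses on the order of $n^d$ observables for $n$ states and degree $d$, and it excludes feedback. We show that, at any fixed accuracy, a number of observables linear in $n$ suffices, even with dense feedback and arbitrarily many inputs. We assume scalar Lipschitz static blocks, matrices with bounded absolute row sums, and a bounded incremental peak gain. The resulting bilinear model predicts $n_y$ outputs with root-mean-square error at most $\varepsilon$, at all times and for all initial states and inputs of amplitude at most one. Its dimension is at most $(n+n_y)\exp(\varepsilon^{-\beta})$, and at most $(n+n_y)\varepsilon^{-\beta}$ for uniformly analytic blocks, where $\beta$ does not depend on the size of the network. For full-state prediction with small $\varepsilon$ and large $n$, both bounds are optimal among all liftings, up to the value of $\beta$. A bound on the input–output peak gain alone does not suffice. For Wiener systems with such a bound, the worst-case dimension has exact order $n^d$, where $d$ is the least degree of a polynomial within $\varepsilon$ of the nonlinearity.

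## 1. Introduction

The Koopman framework replaces a nonlinear system by a model that is linear in a lifted state, so that linear methods can be used for prediction and control [14]. The price is the dimension of the lifted state. Whether the approach can scale to large interconnected systems depends on how this dimension grows with the number $n$ of physical states.

Conditions for the existence of exact finite models are studied in [12, 20, 22]. Iacob, Tóth, and Schoukens [10] give a constructive result: every series and parallel interconnection of *linear time-invariant* (LTI) blocks and static polynomial blocks has an exact finite embedding. Without feedthrough, the embedding is *bilinear time-invariant* (BLTI). Their construction takes Kronecker powers of the state, so its dimension grows quickly. In one of their examples, six states are lifted to 931, or to 103 after duplicates are removed. Feedback is excluded. They suggest treating other nonlinearities by polynomial approximation, which raises the exponent of $n$ as the accuracy improves.

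General approximation schemes meet the same difficulty. Carleman truncation at degree $d$ has dimension of order $n^d$, and its convergence is established under conditions that limit the strength of the nonlinearity [11]. Uniform bounds for kernel methods are expressed through a fill distance [13], and hence require exponentially many centers. Volterra and signature expansions [3, 18] grow like $n_u^d$ in the number $n_u$ of inputs, which is comparable to $n$ under distributed actuation. Sparse coupling can be exploited when it is present [19], and random projections of Volterra state spaces have been studied in reservoir computing [5]. We are not aware of a bound that is linear in the size of a densely coupled network and uniform over time and inputs.

In this paper, we prove such a bound by using a second feature of the construction in [10]: parallel connection only *adds* lifted dimensions. We approximate a feedback network by a weighted sum of small feedforward block chains. Their size and total weight do not depend on the size of the network. We then show that $O(n)$ randomly selected chains reproduce an output for all inputs simultaneously, and we embed each selected chain exactly.

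Several ideas in the proofs are borrowed. The chains are indexed by rooted forests, as in Butcher series [4]. The feedback is removed by a smoothed Newton iteration with an updated approximate inverse [7, 15]. The allocation of polynomial degrees to its increments is modeled on multilevel Monte Carlo methods for nested expectations; see [2]. The sampling step follows Maurey's empirical method [1, 17] and Newman's argument in communication complexity [16]. The lower bounds use a standard orthogonality argument [9] and Sherstov's pattern matrix method [21]. Entropy-based lower bounds for autonomous systems, of a different kind, are given in [8].

The contributions are as follows:

- We construct BLTI models of dimension linear in $n$ for networks with bounded rates and bounded incremental peak gain. For uniformly analytic blocks, the dimension is also polynomial in $1/\varepsilon$.
- We give lower bounds of the same form for full-state prediction, valid for every dictionary and every type of input dependence.
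- We determine the exact worst-case order of the dimension for Wiener systems whose linear block is constrained only in order and peak gain. There, the Kronecker lifting of [10] is optimal.
- We show that no polynomial bound holds if row sums and peak gains are replaced by spectral norms and $L_2$ gains.

Section 2 gives the problem setting. Section 3 states the results and constructs the models. Sections 4 and 5 contain examples and conclusions. The analytic case and the lower bounds are proved in Appendix A.

## 2. Preliminaries and Problem Setting

We write $|\cdot|$ for the maximum norm of a vector. For a matrix, $\|\cdot\|$ is the induced norm, that is, the largest absolute row sum. For a signal, $\|\cdot\|$ is the supremum of $|\cdot|$ over $t\ge0$.

### 2.1. Block-oriented description of networks with feedback

Consider an interconnection of LTI blocks without feedthrough and static blocks driven by their outputs. Feedback is allowed. We take the static blocks in the decoupled form used in [10]. Collecting all states gives

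$$\dot x=Ax+W\sigma(Vx)+Bu,\qquad y=Cx+D\sigma(Vx),\qquad x(0)=x_0, \tag{2.1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and $\sigma(v)=(\sigma_1(v_1),\dots,\sigma_{n_\sigma}(v_{n_\sigma}))$.

We assume that $\sigma_i(0)=0$ and that all difference quotients of $\sigma_i$ lie in a closed interval $\mathcal I_i\subseteq[-1,1]$. A *slope signal* is a measurable diagonal matrix function $\Delta(t)$ with $\Delta_{ii}(t)\in\mathcal I_i$. The data $(x_0,u)$ are *admissible* if $|x_0|\le1$ and $u$ is measurable with $\|u\|\le1$.

**Assumption 2.1 (bounded rates).** $\|A\|+\|W\|+\|B\|\le\gamma$, $\ \|V\|\le1$, and $\|C\|+\|D\|\le1$.

**Assumption 2.2 (bounded incremental peak gain).** For every slope signal $\Delta$ and every bounded $e$, the solution of

$$\dot\xi=(A+W\Delta(t)V)\xi+e,\qquad \xi(0)=0, \tag{2.2}$$

satisfies $\|\xi\|\le\Gamma\|e\|$.

To interpret this condition, inject signals as in $\dot x=Ax+W\sigma(Vx+\zeta)+e$. The difference of two solutions with the same $x_0$ and $\zeta$ solves an equation of the form (2.2). Hence $\|x-x'\|\le\Gamma\|e-e'\|$. The assumption holds with $\Gamma=1/c$ if every matrix $J=A+W\Delta V$ satisfies

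$$J_{ii}+\sum_{j\ne i}|J_{ij}|\le-c<0\quad\text{for all } i. \tag{2.3}$$

The product $\gamma\Gamma$ is unchanged by a rescaling of time. It need not be small, and no sparsity is required. For the stronger of our two bounds, we add the following condition.

**Assumption 2.3 (uniformly analytic blocks).** There are $R\ge1$ and $0<\delta\le1$ such that $\|Vx\|\le R$ for all admissible data. Moreover, each $\sigma_i$ extends holomorphically to $\{z\in\mathbb C:\operatorname{dist}(z,[-R,R])<3\delta\}$ and is bounded there by $R$.

### 2.2. Koopman models of systems with inputs

A *BLTI Koopman model* of dimension $N$ has the form

$$\dot z=\hat Az+\sum_{j=1}^{n_u}u_j\hat B_jz,\qquad \hat y=\hat Cz,\qquad z(0)=\Phi(x_0)\in\mathbb R^N. \tag{2.4}$$

As with the predictors of [14], the state is lifted once and then propagated by the model. We do not require $z(t)=\Phi(x(t))$ for $t>0$. The model has *accuracy* $\varepsilon$ if

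$$|y(t)-\hat y(t)|_{\rm rms}:=\Big(\frac1{n_y}\sum_{i=1}^{n_y}|y_i(t)-\hat y_i(t)|^2\Big)^{1/2}\le\varepsilon \tag{2.5}$$

for all $t\ge0$ and all admissible data. The mean is taken over output channels only. For a scalar output, (2.5) is the uniform error.

Our lower bounds apply to the larger class of *lifted models*

$$\dot z=\hat A(t,u)z+\hat b(t,u),\qquad \hat y=\hat C(t,u)z+\hat d(t,u),\qquad z(0)=\Phi(x_0), \tag{2.6}$$

with an arbitrary map $\Phi$ and locally bounded Borel coefficients. This class contains the LTI, BLTI, and input-scheduled models, as well as the polynomial-input models of [10].

## 3. Finite Koopman models of block-oriented feedback networks

### 3.1. Embedding theorems

**Theorem 3.1.** *Let (2.1) satisfy Assumptions 2.1 and 2.2, and let $0<\varepsilon\le1/2$.*

*(i) There is a BLTI Koopman model of accuracy $\varepsilon$ and dimension*
$$N\le(n+n_y)\exp(\varepsilon^{-\beta}),$$
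*where $\beta$ depends only on $\gamma\Gamma$.*

*(ii) If Assumption 2.3 also holds, there is such a model with*
$$N\le(n+n_y)\,\varepsilon^{-\beta},$$
*where $\beta$ depends only on $\gamma\Gamma$, $R$, and $\delta$.*

*In both cases, the model is an exact embedding of a feedforward polynomial block-oriented system. Each entry of $\Phi$ is zero or a monomial. The monomials have degree at most $\varepsilon^{-\beta}$ in (i) and at most $\beta\ln(1/\varepsilon)$ in (ii).*

Neither $n_u$ nor $n_\sigma$ appears in these bounds.

**Corollary 3.2.** *Under the same assumptions, every individual output can be predicted with uniform error at most $\varepsilon$, provided that the factor $n+n_y$ is replaced by $n_y(n+1)$.*

The next result shows that both parts of Theorem 3.1 have the right form.

**Theorem 3.3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $n\ge1/\varepsilon$.*

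*(i) There is a network with $n$ states and $y=x$, satisfying Assumptions 2.1 and 2.2 with $\gamma=\Gamma=4$, for which every lifted model of accuracy $\varepsilon$ has $N\ge n\exp(c\,\varepsilon^{-2/3})$.*

*(ii) There is such a network that also satisfies Assumption 2.3 with $R=3$ and $\delta=1/3$, for which every lifted model of accuracy $\varepsilon$ has $N\ge n\,\varepsilon^{-c}$.*

We next examine two weakenings of the assumptions. Fix a continuous $f:[-1,1]\to\mathbb R$. Consider the Wiener systems $y=f(g*u)$, started at rest, with scalar input $\|u\|\le1$. Here $g$ is the impulse response of a stable, strictly proper LTI block of order at most $n$ with $\int_0^\infty|g|\le1$. Let $N_f(n,\varepsilon)$ be the least $N$ such that each of these systems has a lifted model of accuracy $\varepsilon$ and dimension at most $N$.

**Theorem 3.4.** *Let $\varepsilon>0$, and let $d$ be the least degree of a polynomial within $\varepsilon$ of $f$ on $[-1,1]$. Suppose that $d\ge1$. There is $c=c(f,\varepsilon)>0$ such that, for all sufficiently large $n$,*
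$$c\,n^d\le N_f(n,\varepsilon)\le\binom{n+d}{d}.$$

**Proposition 3.5.** *There is an absolute $c>0$ such that, for infinitely many $n$, some network (2.1) with scalar output has the following properties. Its static blocks are $\sin$ and $1-\cos$, its matrices have spectral norm at most one, and (2.2) has $L_2$ gain at most two for every slope signal. Every lifted model of accuracy $1/4$ has $N\ge\exp(c\,n^{1/3})$.*

We prove Theorem 3.1 in Sections 3.2–3.6. For this purpose, we rescale time by the factor $8\gamma$. Then

$$\|A\|+\|W\|+\|B\|\le\tfrac18,$$

and (2.2) has gain at most $8\gamma\Gamma$. We set $K=\lceil1+9\gamma\Gamma\rceil$. For signals and operators that depend on $(x_0,u)$, the norm $\|\cdot\|$ includes a supremum over all admissible data.

### 3.2. Embedding a forest in BLTI

Let $\Lambda$ be the first-order lag $(\Lambda e)(t)=\int_0^te^{-s}e(t-s)\,ds$, applied entrywise. It has norm at most one. Define

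$$r(t)=e^{-t}x_0+(\Lambda Bu)(t).$$

For admissible data, each $r_j$ is bounded by one and is 2-Lipschitz in time.

By a *forest* we mean a finite rooted forest in which some childless vertices $v$, called *sources*, carry a label $j(v)\in\{1,\dots,n\}$. To each vertex we attach the signal

$$\xi_v=r_{j(v)}\quad\text{for a source},\qquad \xi_v=\Lambda\prod_{w\in\operatorname{ch}(v)}\xi_w\quad\text{otherwise}.$$

Here $\operatorname{ch}(v)$ is the set of children of $v$, and an empty product equals one. The output of the forest is the product of its root signals, and it is bounded by one. Thus a forest is a feedforward chain of lags and multipliers. The next lemma is the embedding of [10] for such chains, with an explicit count of the observables.

**Lemma 3.6.** *A forest with at most $d$ vertices has an exact BLTI model of dimension at most $2^d$. Each entry of its lifting is zero or a monomial in $x_0$ of degree at most $d$.*

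*Proof.* Let $S$ range over the sets of vertices in which no element is an ancestor of another, and put $z_S=\prod_{v\in S}\xi_v$. Then

$$\dot z_S=-|S|z_S+\sum_{v\in S\text{ not a source}}z_{(S\setminus\{v\})\cup\operatorname{ch}(v)}+\sum_{v\in S\text{ a source}}(Bu)_{j(v)}\,z_{S\setminus\{v\}}.$$

All sets on the right are of the same type, so these equations form a closed bilinear system. The output is $z_S$ for the set of roots. The initial value $z_S(0)$ is a monomial if $S$ consists of sources, and is zero otherwise. ∎

A *forest polynomial* is a finite formal combination $P=\sum_Fc_FF$ of forests. We use the same letter for its output signal. Multiplication corresponds to disjoint union, and $\Lambda$ corresponds to adding a common root.

Let $\operatorname{cost}(P)$ be the least real $d\ge0$ such that each forest in $P$ has at most $d$ vertices and $\sum_F|c_F|\le2^d$. The cost of a vector is the largest cost of its entries. With $\log^+=\max(0,\log_2)$, we have

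$$\begin{gathered}\operatorname{cost}(PQ)\le\operatorname{cost}(P)+\operatorname{cost}(Q),\qquad \operatorname{cost}(\Lambda P)\le\operatorname{cost}(P)+1,\\ \operatorname{cost}\Big(\sum_ia_iP_i\Big)\le\max_i\operatorname{cost}(P_i)+\log^+\sum_i|a_i|.\end{gathered} \tag{3.1}$$

The last rule does not involve the number of terms. In particular, a matrix of norm at most one never increases the cost. We say that a linear operator has cost at most $a$ if it maps vectors of forest polynomials to such vectors and increases their cost by at most $a$.

### 3.3. Absorbing a static nonlinearity

Approximating a static block and substituting its argument multiplies degrees. To limit this growth, we split the argument into increments and assign a separate degree to each.

**Lemma 3.7.** *Let $\varphi:\mathbb R\to\mathbb R$ be $\ell$-Lipschitz. Let $P_0,\dots,P_k$ be forest polynomials with $\|P_j\|\le b_j$ and $\operatorname{cost}(P_j/b_j)\le d_j$, where $b_j>0$ and $d_j\ge1$. For any integers $m_j\ge1$, there is a forest polynomial $Q$ with*
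$$\Big\|Q-\varphi\Big(\sum_jP_j\Big)\Big\|\le5\ell\sum_j\frac{b_j}{m_j},\qquad \operatorname{cost}(Q)\le5\sum_jm_jd_j+\log^+\varphi_{\max},$$
*where $\varphi_{\max}$ is the maximum of $|\varphi|$ on $[-\sum_jb_j,\sum_jb_j]$.*

*Proof.* The Fejér–Korovkin kernel of degree $m$ is an even trigonometric polynomial that is a probability density on $[-\pi,\pi]$, with $\mathbb E\cos\theta=\cos\frac{\pi}{m+2}$. Consequently,
$$\mathbb E|\theta|\le\pi\big(\mathbb E\sin^2(\theta/2)\big)^{1/2}\le5/m.$$
Convolve $\varphi(\sum_jb_j\cos\theta_j)$ with the kernel of degree $m_j$ in each variable $\theta_j$. This changes the function by at most $5\ell\sum_jb_j/m_j$. The result has the form
$$\sum_\alpha c_\alpha\prod_jT_{\alpha_j}(\cos\theta_j),\qquad 0\le\alpha_j\le m_j,\qquad |c_\alpha|\le2^{k+1}\varphi_{\max},$$
where $T_a$ is the Chebyshev polynomial of degree $a$.

The absolute coefficients of $T_a$ sum to at most $3^a$. Hence, as a polynomial in the $\cos\theta_j$, the result has absolute coefficient sum at most
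$$\varphi_{\max}\prod_j3^{m_j+1}\le\varphi_{\max}2^{4\sum_jm_j}.$$
Substitute $P_j/b_j$ for $\cos\theta_j$ and apply (3.1). ∎

### 3.4. Removing the feedback

We connect the network to a strongly damped one by a parameter $\rho\in[0,1]$, which also smooths the static blocks. With $\eta=16K^2\rho$, put

$$\sigma_i^\rho(v)=\frac12\int_{-1}^1\big(\sigma_i(v+\eta s)-\sigma_i(\eta s)\big)\,ds.$$

Then $\sigma^0=\sigma$, $\sigma^\rho(0)=0$, and the difference quotients of $\sigma_i^\rho$ lie in $\mathcal I_i$. For $\rho>0$, the derivative is $(\sigma_i(v+\eta)-\sigma_i(v-\eta))/(2\eta)$. It follows that

$$|\sigma^\rho-\sigma^{\rho'}|\le16K^2|\rho-\rho'|,\qquad \operatorname{Lip}\big((\sigma_i^\rho)'\big)\le\frac1{16K^2\rho},\qquad \big|(\sigma^\rho)'-(\sigma^{\rho'})'\big|\le\frac{2(\rho-\rho')}{\rho}, \tag{3.2}$$

where the last estimate is for $0<\rho'\le\rho$. Define

$$\mathcal R_\rho(p)=p-r-\Lambda\big[(1-\rho)p+Ap+W\sigma^\rho(Vp)\big],\qquad \mathcal T_{\rho,\Delta}=I-\Lambda\big[(1-\rho)I+A+W\Delta V\big].$$

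The state equation in (2.1) is equivalent to $\mathcal R_0(x)=0$.

**Lemma 3.8.** *For every slope signal $\Delta$, we have $\|\mathcal T_{\rho,\Delta}^{-1}\|\le K$. For locally bounded signals $p,p'$,*
$$\|p-p'\|\le K\|\mathcal R_\rho(p)-\mathcal R_\rho(p')\|,\qquad \|p\|\le K\big(1+\|\mathcal R_\rho(p)\|\big). \tag{3.3}$$
*If $\|p\|\le2K$, then*
$$\|\mathcal R_\rho(p)-\mathcal R_{\rho'}(p)\|\le4K^2|\rho-\rho'|. \tag{3.4}$$

*Proof.* Put $J=A+W\Delta V$. The unique solution of $\mathcal T_{\rho,\Delta}\,\xi=e$ is $\xi=e+\tilde\xi$, where
$$\dot{\tilde\xi}=(J-\rho I)\tilde\xi+\big((1-\rho)I+J\big)e,\qquad\tilde\xi(0)=0.$$
The term $-\rho I$ multiplies the transition matrix by $e^{-\rho(t-s)}$, which cannot increase the peak gain. Hence $\|\xi\|\le(1+\frac98\cdot8\gamma\Gamma)\|e\|\le K\|e\|$.

Next, $\mathcal R_\rho(p)-\mathcal R_\rho(p')=\mathcal T_{\rho,\Delta}(p-p')$ for the slope signal given by difference quotients. Together with $\mathcal R_\rho(0)=-r$, this proves (3.3). Finally, (3.2) bounds the left side of (3.4) by $(\|p\|+2K^2)|\rho-\rho'|$. ∎

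**Proposition 3.9.** *Under Assumptions 2.1 and 2.2, for $0<\varepsilon\le1/2$ there is a vector $P$ of forest polynomials with $\|y-P\|\le\varepsilon$ and $\operatorname{cost}(P)\le\varepsilon^{-\beta_0}$. The constant $\beta_0$ depends only on $K$.*

*Proof.* Set
$$\mu=\frac1{32K^2},\qquad\lambda=4000K,\qquad\rho_k=(1-\mu)^k.$$
We construct vectors of forest polynomials $p_k=\sum_{j<k}h_j$ and $s_k$, and linear operators $\mathcal M_k$. Write
$$\Delta_k=\operatorname{diag}\big((\sigma^{\rho_k})'(Vp_k)\big),\qquad\mathcal T_k=\mathcal T_{\rho_k,\Delta_k}.$$
The induction hypotheses are:

- (a) $\|\mathcal R_{\rho_k}(p_k)\|\le\rho_k$, and, for $j<k$, $\|h_j\|\le2K\rho_j$ and $\operatorname{cost}(h_j)\le\lambda^{j+1}$.
- (b) $\|s_k-\sigma^{\rho_k}(Vp_k)\|\le\rho_k/2$ and $\operatorname{cost}(s_k)\le1000K\lambda^k$.
- (c) $\|I-\mathcal T_k\mathcal M_k\|\le1/4$ and $\operatorname{cost}(\mathcal M_k)\le2000K\lambda^k$.

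They hold for $k=0$ with $p_0=0$, $s_0=0$, and $\mathcal M_0=I$. Suppose that they hold for $k$. Then $\|\mathcal M_k\|\le5K/4$ by Lemma 3.8, and $\operatorname{cost}(p_k)\le2\lambda^k$ by (3.1).

**Step 1: updating the state.** Define
$$\tilde r=p_k-r-\Lambda[(1-\rho_k)p_k+Ap_k+Ws_k],\qquad h_k=-\mathcal M_k\tilde r.$$
By (b), $\|\tilde r-\mathcal R_{\rho_k}(p_k)\|\le\rho_k/16$. Thus $\|\tilde r\|\le17\rho_k/16$ and $\|h_k\|\le2K\rho_k$. Also,
$$\operatorname{cost}(h_k)\le3000K\lambda^k+3\le\lambda^{k+1}.$$
Taylor's formula and (3.2) give
$$\mathcal R_{\rho_k}(p_{k+1})=\big(\mathcal R_{\rho_k}(p_k)-\tilde r\big)+(I-\mathcal T_k\mathcal M_k)\tilde r+q,\qquad \|q\|\le\frac18\cdot\frac{\|h_k\|^2}{32K^2\rho_k}\le\frac{\rho_k}{64}.$$
Hence $\|\mathcal R_{\rho_k}(p_{k+1})\|\le\frac{4+17+1}{64}\rho_k\le\frac38\rho_k$, and (3.3) gives $\|p_{k+1}\|\le2K$. By (3.4),
$$\|\mathcal R_{\rho_{k+1}}(p_{k+1})\|\le\tfrac38\rho_k+4K^2\mu\rho_k=\tfrac12\rho_k\le\rho_{k+1}.$$
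This proves (a) for $k+1$.

**Step 2: updating the static blocks.** For each $i$, apply Lemma 3.7 to $P_j=(Vh_j)_i$, $0\le j\le k$, with
$$b_j=2K\rho_j,\qquad d_j=2\lambda^{j+1},\qquad m_j=80K\cdot4^{k-j}.$$
This choice of $d_j$ is valid because $\log^+(1/b_j)\le j$. Since $\rho_j\le2^{k+1-j}\rho_{k+1}$, the approximation error is at most $\ell\rho_{k+1}/2$.

We use the lemma for $\varphi=\sigma_i^{\rho_{k+1}}$ and for its derivative. In both cases $\varphi_{\max}\le64K^3$, so the cost is at most
$$800K\lambda^{k+1}\sum_{j\ge0}(4/\lambda)^j+\log_2(64K^3)\le1000K\lambda^{k+1}.$$
The first application gives $s_{k+1}$ satisfying (b). By (3.2), the second gives a diagonal matrix $\tilde\Delta_{k+1}$ of forest polynomials with
$$\|\tilde\Delta_{k+1}-\Delta_{k+1}\|\le\frac1{32K^2}\le\frac1{8K}. \tag{3.5}$$

**Step 3: updating the inverse.** Put $\tilde{\mathcal T}_{k+1}=\mathcal T_{\rho_{k+1},\tilde\Delta_{k+1}}$. By (3.2) and (3.5),
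$$\|\mathcal T_{k+1}-\mathcal T_k\|\le\mu+\frac18\Big(2\mu+\frac1{8K}\Big)\le\frac1{16K},\qquad \|\tilde{\mathcal T}_{k+1}-\mathcal T_{k+1}\|\le\frac1{64K}.$$
Therefore $E=I-\tilde{\mathcal T}_{k+1}\mathcal M_k$ satisfies $\|E\|\le\frac14+\frac54(\frac1{16}+\frac1{64})\le\frac38$.

Define $\mathcal M_{k+1}=\mathcal M_k(I+E)$. Then $\|\mathcal M_{k+1}\|\le2K$ and
$$\|I-\tilde{\mathcal T}_{k+1}\mathcal M_{k+1}\|=\|E^2\|\le\tfrac9{64}. \tag{3.6}$$
It follows that $\|I-\mathcal T_{k+1}\mathcal M_{k+1}\|\le11/64$. Finally,
$$\operatorname{cost}(\mathcal M_{k+1})\le2\operatorname{cost}(\mathcal M_k)+\operatorname{cost}(\tilde\Delta_{k+1})+5\le2000K\lambda^{k+1}.$$
This proves (c) and completes the induction.

By (a), (3.3), and (3.4),
$$\|\mathcal R_0(p_k)\|\le5K^2\rho_k,\qquad\|x-p_k\|\le5K^3\rho_k. \tag{3.7}$$
Together with (b) and (3.2), this gives $\|\sigma(Vx)-s_k\|\le22K^3\rho_k$. Thus $P=Cp_k+Ds_k$ has error at most $22K^3\rho_k$ and cost at most $1000K\lambda^k$. Take $k=\lceil\mu^{-1}\ln(22K^3/\varepsilon)\rceil$. ∎

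For analytic blocks, a fixed number of these steps can be followed by a geometrically convergent expansion.

**Proposition 3.10.** *If Assumption 2.3 also holds, Proposition 3.9 is valid with $\operatorname{cost}(P)\le\beta_0\ln(1/\varepsilon)$, where $\beta_0$ depends only on $K$, $R$, and $\delta$.*

The proof is given in Appendix A.1.

### 3.5. Sampling the parallel branches

A forest polynomial of cost $d$ may contain on the order of $n^d$ forests. To reduce this number, we first count the situations that small forests can distinguish.

**Lemma 3.11.** *Let $L\ge4$ be an integer. The triples $(x_0,u,t)$ with admissible data and $t\ge0$ can be divided into at most $\exp(10nL^3)$ classes with the following property. Within each class, the value of any forest with at most $d$ vertices varies by at most $4d/L$.*

*Proof.* Attach independent exponential random variables of mean one to the vertices that are not sources. Let $\tau_v$ be their sum along the path from the root to $v$, including $v$. Put $\bar r_j(s)=r_j(\max(t-s,0))$. Unfolding the lags gives
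$$F(t)=\mathbb E\Big[\mathbf 1\{\tau_v\le t\text{ for all }v\}\prod_{v\text{ a source}}\bar r_{j(v)}(\tau_v)\Big].$$

Consider two triples for which $\min(t,L)$ differs by at most $1/L$ and each $\bar r_j$ differs by at most $1/L$ on $[0,L]$. The event $\max_v\tau_v>L$ has probability at most $d/L$, so it contributes at most $2d/L$ to the difference. Outside this event, the products differ by at most $d/L$. The indicators differ there with probability at most $d/L$, because each $\tau_v$ is either identically zero or has a density bounded by one. The total difference is therefore at most $4d/L$.

To form the classes, record $\min(t,L)$ in cells of length $1/L$. Also record each $\bar r_j$ on the grid of spacing $1/(8L)$ in $[0,L]$, in cells of length $1/(2L)$. As $\bar r_j$ is 2-Lipschitz, triples with the same record satisfy the conditions above. The number of records is at most $L^2(4L)^{n(8L^2+1)}\le\exp(10nL^3)$. ∎

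**Proposition 3.12.** *Let $P$ be a vector of $n_y$ forest polynomials of cost at most an integer $d\ge1$, and let $0<\varepsilon\le1$. There is a vector $\hat P$ with $|P-\hat P|_{\rm rms}\le\varepsilon$ for all admissible data and all times. In total it uses at most*
$$c\,(n+n_y)\,2^{8d}\varepsilon^{-5}$$
*forests, each with at most $d$ vertices, where $c$ is an absolute constant.*

*Proof.* Let $Z=2^d$ and $P_i=\sum_Fc_{iF}F$. Let the random signal $G_i$ equal $\operatorname{sign}(c_{iF})F$ with probability $|c_{iF}|/Z$, and zero with the remaining probability. Then $|G_i|\le1$ and $P_i=Z\,\mathbb EG_i$. Define $\hat P_i$ as $Z$ times the mean of $m$ independent copies of $G_i$, independently for different $i$.

Fix a triple $(x_0,u,t)$. By Hoeffding's lemma, $X_i=\hat P_i-P_i$ is sub-Gaussian with variance parameter $Z^2/m$. Hence $\mathbb E\exp(mX_i^2/(4Z^2))\le\sqrt2$. Independence and Markov's inequality give
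$$\Pr\big(|X|_{\rm rms}>\varepsilon/2\big)\le2^{n_y/2}\exp\Big(-\frac{m\,n_y\varepsilon^2}{16Z^2}\Big).$$

Choose
$$L=\Big\lceil\frac{16dZ}{\varepsilon}\Big\rceil,\qquad m=\Big\lceil\frac{16Z^2}{\varepsilon^2}\Big(2+\frac{10nL^3}{n_y}\Big)\Big\rceil,$$
and fix one representative of each class in Lemma 3.11. By the union bound, with probability greater than $1/2$ we have $|X|_{\rm rms}\le\varepsilon/2$ at all representatives.

Both $P_i$ and $\hat P_i$ have absolute coefficient sum at most $Z$. Each therefore varies by at most $4dZ/L\le\varepsilon/4$ within a class. The error is thus at most $\varepsilon$ everywhere. The number of forests is at most $m\,n_y$, and $L\le17\cdot2^{2d}/\varepsilon$ gives the stated count. ∎

### 3.6. Proving the main results

#### 3.6.1. Proof of Theorem 3.1

Apply Proposition 3.9, or Proposition 3.10 in case (ii), with accuracy $\varepsilon/2$. Round the resulting cost bound up to an integer $d\ge1$, and apply Proposition 3.12 with accuracy $\varepsilon/2$.

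Embed each sampled forest by Lemma 3.6 and connect the models in parallel. The state and input matrices are block diagonal, and the output matrix contains the coefficients of $\hat P$. This BLTI model has accuracy $\varepsilon$ and dimension
$$N\le c\,(n+n_y)\,2^{9d}(2/\varepsilon)^5.$$
In case (i), $d\le(2/\varepsilon)^{\beta_0}+1$. In case (ii), $d\le\beta_0\ln(2/\varepsilon)+1$. Since $\varepsilon\le1/2$, all constants can be absorbed into $\beta$. The statement about $\Phi$ follows from Lemma 3.6. Returning to the original time scale multiplies $\hat A$ and the $\hat B_j$ by $8\gamma$. ∎

#### 3.6.2. Proof of Corollary 3.2

Apply Theorem 3.1 to each scalar output and connect the $n_y$ models in parallel. ∎

## 4. Examples

### 4.1. A dense recurrent network

Consider
$$\dot x=-x+W\tanh(x)+u,\qquad y=x,\qquad\|W\|\le w<1.$$
Assumption 2.1 holds with $\gamma=3$, and (2.3) gives $\Gamma=1/(1-w)$. Assumption 2.3 holds with $R=2$ and $\delta=1/4$.

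For every coupling matrix of this kind, there is therefore a BLTI model of dimension at most $2n\varepsilon^{-\beta}$, with $\beta$ depending only on $w$. It predicts the state to root-mean-square error $\varepsilon$ under all admissible data, with $n$ independent inputs.

### 4.2. A polynomial feedback network

Let $a_{ij}\ge0$ with $\sum_ja_{ij}\le a$, and consider
$$\dot x_i=-x_i-x_i^3+\sum_ja_{ij}(x_j-x_i)+u_i.$$
The cube $[-1,1]^n$ is invariant under admissible inputs. We may therefore take $V=I$, $W=-12I$, and $\sigma_i(v)=v^3/12$ on $[-2,2]$, continued with slope one outside this interval. The three assumptions hold with $\gamma=14+2a$, $\Gamma=1$, $R=1$, and $\delta=1/3$. Theorem 3.1(ii) applies.

This is not a small-signal statement. If all inputs equal a constant $\bar u$, the steady state solves $\bar x+\bar x^3=\bar u$. Its Taylor series in $\bar u$ has radius of convergence $2/(3\sqrt3)<1$, whereas the Koopman model is accurate for all inputs of amplitude up to one.

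### 4.3. A Wiener system with a rectifier

For $f(v)=|v|$, the best polynomial error at degree $d$ is asymptotic to $0.2801\ldots/d$ [23]. By Theorem 3.4, the worst-case lifted dimension has order $n^{d(\varepsilon)}$, with $d(\varepsilon)\sim0.2801\ldots/\varepsilon$. No learned dictionary can lower this exponent.

The linear blocks used in the proof are very lightly damped. They retain information for a long time compared with their oscillation periods, which is the behavior that a bound on $\gamma\Gamma$ limits.

## 5. Conclusions

For block-oriented networks with bounded rates and bounded incremental peak gain, lifting at a fixed root-mean-square accuracy increases the dimension by a factor that does not depend on the network size. This factor is polynomial in $1/\varepsilon$ for uniformly analytic blocks and exponential in a power of $1/\varepsilon$ for Lipschitz blocks. Both types of growth are necessary. The models are exact embeddings, in the sense of [10], of parallel connections of small chains. For Wiener systems constrained only in order and peak gain, the full Kronecker lifting has optimal order instead.

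The exponents $\beta$ produced by our proof are large, and we have not analyzed the running time of the construction. For prediction of the full state in the maximum norm, our bounds leave a gap between orders $n$ and $n^2$.

## Appendix A. Lemmas and proofs

### A.1. Proof of Proposition 3.10

All constants in this proof depend only on $K$, $R$, and $\delta$. Products and powers of vectors are entrywise.

**A weighted norm.** An *atom* is a vector $Y$ of forest polynomials with $\|Y\|\le1$. For $\tau>0$ and a vector signal $X$, define
$$\|X\|_\tau=\inf\Big\{\sum_j|a_j|e^{\tau\operatorname{cost}(Y_j)}:\ X=\sum_ja_jY_j,\ \ Y_j\text{ atoms}\Big\},$$
where countable sums are allowed. This norm dominates $\|X\|$. The signals of finite norm form a Banach space, since absolutely convergent series converge.

By (3.1), the norm is submultiplicative, a matrix acts with at most its row-sum norm, and $\Lambda$ has norm at most $e^\tau$. A signal or operator of cost at most $a$ and norm at most $b$ has $\tau$-norm at most
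$$b\exp\big(\tau(a+\log^+(1/b))\big). \tag{A.1}$$

Suppose that $\|X\|_{\tau_0}<Z$ with $Z\ge1$. Keeping the atoms of cost at most $d$ in a suitable representation gives $X'$ with
$$\operatorname{cost}(X')\le d+\log_2Z,\qquad\|X-X'\|_{\tau_0/2}\le Ze^{-\tau_0d/2}. \tag{A.2}$$
Here $X'$ is a vector of forest polynomials, because there are only finitely many forests with at most $d$ vertices.

If also $\|X\|\le b$, choose $d$ so that the remainder in (A.2) is at most $b/4$. Then $\|X'\|\le5b/4$, and (A.1) gives
$$\|X\|_\tau\le2b\quad\text{for all }\tau\le\tau_1(\tau_0,Z,b). \tag{A.3}$$

**Expanding the static blocks.** Take $p=p_k$, $\mathcal M=\mathcal M_k$, $\tilde\Delta=\tilde\Delta_k$, and $\tilde{\mathcal T}=\tilde{\mathcal T}_k$ from the proof of Proposition 3.9. The index $k\ge1$ will be fixed below. We identify $\tilde\Delta$ with its diagonal. For large $k$, (3.7) gives $\|Vp\|\le R':=R+\delta$.

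Put $S_j=\sigma^{(j)}(Vp)/j!$. Cauchy's estimate bounds $\sigma_i^{(j)}/j!$ by $R\delta^{-j}$ at complex points of distance less than $\delta$ from $[-R',R']$. By Bernstein's estimate [6], its $a$-th Chebyshev coefficient on this interval is at most $2R\delta^{-j}e^{-\kappa a}$, where $\kappa=\kappa(R,\delta)>0$.

The vector $T_a(Vp/R')$ is an atom of cost at most $a(2\lambda^k+2)$. For $\tau\le\tau_0:=\kappa/(4\lambda^k+4)$, we obtain
$$\|S_j\|_\tau\le Z_0\delta^{-j},\qquad Z_0=\frac{2R}{1-e^{-\kappa/2}}.$$
The constant $Z_0$ does not depend on $k$. For $\|h\|_\tau\le\delta/2$, Taylor's series gives
$$\sigma(Vp+Vh)=S_0+S_1Vh+\mathcal N(h),\qquad\mathcal N(h)=\sum_{j\ge2}S_j(Vh)^j. \tag{A.4}$$
On the ball $\|h\|_\tau\le b\le\delta/2$, the map $\mathcal N$ has Lipschitz constant at most
$$Z_0\sum_{j\ge2}j\delta^{-j}b^{j-1}\le6Z_0b/\delta^2.$$

**Choosing the parameters.** Set $b_0=\delta^2/(12Z_0K^2)$. The bound on $\sigma''$ shows that $S_1$ differs from the diagonal of $\Delta_k$ by $O(\rho_k)$. By (3.5) and (3.7), we can therefore fix $k$ so large that
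$$\rho_k\le\frac1{16K},\qquad\|\mathcal R_0(p)\|\le\frac{b_0}8,\qquad\|S_1-\tilde\Delta\|\le\frac1{4K}.$$
The last two signals have $\tau_0$-norm bounded by a constant. Using (A.1), (A.3), (3.6), and $\|\mathcal M\|\le5K/4$, fix $\tau\le\tau_0$ so small that
$$\|\mathcal R_0(p)\|_\tau\le\frac{b_0}4,\qquad\|S_1-\tilde\Delta\|_\tau\le\frac1{2K},\qquad e^\tau\|\mathcal M\|_\tau\le2K,\qquad\|I-\tilde{\mathcal T}\mathcal M\|_\tau\le\frac14.$$

**Solving the loop.** On the ball $\|\xi\|_\tau\le b_0$, consider $\Psi(\xi)=\xi-\mathcal R_0(p+\mathcal M\xi)$. Since $2Kb_0\le\delta/2$, (A.4) applies and gives
$$\Psi(\xi)=-\mathcal R_0(p)+(I-\tilde{\mathcal T}\mathcal M)\xi+\Lambda\Big[\rho_k\mathcal M\xi+W\big((S_1-\tilde\Delta)V\mathcal M\xi+\mathcal N(\mathcal M\xi)\big)\Big].$$
Its Lipschitz constant is at most
$$\frac14+2K\Big(\frac1{16K}+\frac1{16K}+\frac18\cdot\frac{12Z_0Kb_0}{\delta^2}\Big)=\frac34,$$
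and $\|\Psi(0)\|_\tau\le b_0/4$. Thus $\Psi$ has a fixed point $\xi$ in the ball.

By (3.3), $x=p+\mathcal M\xi$. Together with (A.4), this bounds $\|y\|_\tau$ by a constant. Applying (A.2) to $y$ gives error at most $\varepsilon$ at cost $O(\ln(1/\varepsilon))$. ∎

### A.2. An orthogonality lemma

For a fixed input, the output of (2.6) at a fixed time is an affine function of the lifted state at any earlier time. If that earlier state depends on a parameter $a$, all such outputs therefore lie in one space of functions of $a$, of dimension at most $N+1$. We combine this with the following standard estimate. Inner products and $\|\cdot\|_2$ refer to the uniform probability measure on a finite parameter set.

**Lemma A.1.** *Let finitely many functions $G_i$ lie in a space of dimension at most $N+1$. Suppose that functions $\Psi_i$ satisfy $\mathbb E_i\langle e,\Psi_i\rangle^2\le s$ for every unit vector $e$, where $\mathbb E_i$ is the average over $i$. Then*
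$$\big(\mathbb E_i\langle G_i,\Psi_i\rangle\big)^2\le(N+1)\,s\;\mathbb E_i\|G_i\|_2^2.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the space. Summing the hypothesis over an orthonormal basis gives $\mathbb E_i\|\Pi\Psi_i\|_2^2\le(N+1)s$. Now use $\langle G_i,\Psi_i\rangle=\langle G_i,\Pi\Psi_i\rangle$ and the Cauchy–Schwarz inequality. ∎

### A.3. Proof of Theorem 3.3

**The network.** Let $M\ge4$ and $\psi=1-\cos$. A *module* consists of the following $3M+1$ states, where $1\le j\le M$:
$$\begin{aligned}
\dot\xi_j&=-\xi_j,\qquad \dot{\bar\xi}_j=-\bar\xi_j+u_j,\\
\dot\chi&=-\chi+\frac1M\sum_{j=1}^M\Big[\psi\Big(\frac{\xi_j+\bar\xi_j}2\Big)-\psi\Big(\frac{\xi_j-\bar\xi_j}2\Big)\Big],\\
\dot\zeta_j&=-\zeta_j+\alpha\sin(\omega\chi).
\end{aligned}$$
For $n\ge4M$, take $J=\lfloor n/(4M)\rfloor\ge n/(8M)$ modules with common inputs. Let the remaining states obey $\dot x_i=-x_i$.

If $0<\alpha\le1/\omega$, all static blocks are 1-Lipschitz and Assumption 2.1 holds with $\gamma=4$. In (2.2), the three layers have gains at most $1$, $3$, and $4$, so we may take $\Gamma=4$. The bracket equals $2\sin(\xi_j/2)\sin(\bar\xi_j/2)$, which shows that $\|Vx\|\le1$ for admissible data. For $\alpha=e^{-\omega}$, Assumption 2.3 therefore holds with $R=3$ and $\delta=1/3$.

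**The experiments.** Start module $l$ at $\xi(0)=a^l\in\{\pm1\}^M$, with all other states zero. Apply a constant input $b\in\{\pm1\}^M$, and put $S=\sum_ja_j^lb_j$. Then $\chi(t)=\kappa(t)S/M$, where
$$\kappa=\Lambda\big[2\sin(e^{-t}/2)\sin((1-e^{-t})/2)\big].$$
This is a fixed Lipschitz function that is positive for $t>0$. Let $t_*$ maximize it on $[0,1]$, and set
$$\omega=\frac{\pi M}{4\kappa(t_*)},\qquad\theta(t)=\frac{\pi\kappa(t)}{4\kappa(t_*)}.$$
At time $t_*$, each $\zeta_j$ in module $l$ equals
$$Y_{l,b}(a)=\alpha\int_0^{t_*}e^{-(t_*-t)}\sin(\theta(t)S)\,dt,\qquad a=(a^1,\dots,a^J).$$

**The test functions.** Let $\Psi_{l,b}(a)=\sin(\pi S/4)$. Since $\mathbb E_a\cos(\vartheta S)=\cos^M\vartheta$,
$$\mathbb E_a\big[\sin(\theta S)\sin(\pi S/4)\big]=\tfrac12\big(\cos^M(\theta-\pi/4)-\cos^M(\theta+\pi/4)\big). \tag{A.5}$$
This is nonnegative for $0\le\theta\le\pi/4$. It is at least $1/8$ if, in addition, $\pi/4-\theta\le M^{-1/2}$. The latter condition holds on a time interval of length proportional to $M^{-1/2}$ ending at $t_*$. Hence, for an absolute $c_1\in(0,1]$,
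$$\langle Y_{l,b},\Psi_{l,b}\rangle\ge2c_1\alpha/\sqrt M.$$

Expanding $e^{\mathrm i\pi S/4}=2^{-M/2}\prod_j(1+\mathrm i\,a_j^lb_j)$ gives
$$\Psi_{l,b}=2^{-M/2}\sum_{|I|\text{ odd}}\pm\prod_{j\in I}a_j^lb_j.$$
The monomials in $b$ are orthonormal, and so are the monomials in $a$ belonging to distinct pairs $(l,I)$. For every unit vector $e$, it follows that
$$\mathbb E_{l,b}\langle e,\Psi_{l,b}\rangle^2\le2^{-M}/J. \tag{A.6}$$

**The dimension bound.** Given a lifted model of accuracy $\varepsilon$, let $G_{l,b}$ be the mean of its predictions of the $M$ states $\zeta_j(t_*)$ in module $l$. By (2.5),
$$\mathbb E_{l,b}\|G_{l,b}-Y_{l,b}\|_2^2\le\frac{n\varepsilon^2}{JM}\le8\varepsilon^2.$$
Suppose that $3\varepsilon\le c_1\alpha/\sqrt M$. Then
$$\mathbb E_{l,b}\langle G_{l,b},\Psi_{l,b}\rangle\ge c_1\alpha/\sqrt M,\qquad\mathbb E_{l,b}\|G_{l,b}\|_2^2\le4\alpha^2.$$
Lemma A.1 yields
$$N+1\ge\frac{c_1^2J\,2^M}{4M}\ge\frac{c_1^2\,n\,2^M}{32M^2}.$$

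For (i), take $\alpha=1/\omega$ and $M=\lfloor c_2\varepsilon^{-2/3}\rfloor$. For (ii), take $\alpha=e^{-\omega}$ and $M=\lfloor c_2\ln(1/\varepsilon)\rfloor$. If $c_2$ and then $\varepsilon_0$ are sufficiently small, the condition on $\varepsilon$ holds, $M\ge4$, and $4M\le1/\varepsilon\le n$. Both claims follow. ∎

### A.4. Proof of Proposition 3.5

Take $Q=\lceil\omega^2\rceil$ modules from Appendix A.3, with separate inputs and without the states $\zeta_j$. Use the output
$$y=\sin\Big(\frac\omega Q\sum_{l=1}^Q\chi^l\Big).$$
Then $n=Q(2M+1)=O(M^3)$. The nonzero rows of $V$ are orthogonal and have Euclidean norm at most one, and the same holds for $W$. All matrices thus have spectral norm at most one. As there are two layers of unit lags, (2.2) has $L_2$ gain at most two.

Give every module the same initial vector $a$ and the same input $b$. Then $y(t_*)=\sin(\pi S/4)=:\Psi_b(a)$, and $\|\Psi_b\|_2^2=1/2$ by (A.5). Predictions $G_b$ of accuracy $1/4$ satisfy $\langle G_b,\Psi_b\rangle\ge1/4$ and $\|G_b\|_2\le5/4$. Lemma A.1 and (A.6) with $J=1$ give $N+1\ge2^M/25$. This proves the claim for all large $M$. ∎

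### A.5. Proof of Theorem 3.4

For the upper bound, replace $f$ by a polynomial of degree $d$ within $\varepsilon$. The monomials of degree at most $d$ in the state of the LTI block then form an exact BLTI model. This is the Kronecker lifting of [10] with duplicates removed. We now prove the lower bound.

**Step 1: a test function.** Let $E>\varepsilon$ be the uniform distance from $f$ to the polynomials of degree less than $d$, and fix $\varepsilon'\in(\varepsilon,E)$. Choose $M$ so that the $M$-th Bernstein polynomial of $f$ has error less than $E-\varepsilon'$. On $\{\pm1\}^M$, put $h(w)=f(M^{-1}\sum_jw_j)$.

No polynomial of degree less than $d$ is within $\varepsilon'$ of $h$. Otherwise, averaging it over independent signs of mean $v$ would give a polynomial in $v$, of degree less than $d$, at distance less than $E$ from $f$. By linear programming duality, there is a function $\psi$ on $\{\pm1\}^M$ with
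$$\mathbb E|\psi|=1,\qquad\mathbb E[\psi h]\ge\varepsilon',$$
whose Fourier coefficients $\hat\psi(I)$ vanish for $|I|<d$.

Fix $\eta\in(0,1)$ such that $f$ varies by at most $(\varepsilon'-\varepsilon)/2$ over distances of at most $5\eta$.

**Step 2: a linear block that stores a table.** Let $Q=\lfloor\eta^2n/(16M^2)\rfloor$, which is positive for large $n$. We construct a block that stores a table $a\in\{\pm1\}^{M\times Q}$ from its past input. At suitable later times, its output is the average of one selected entry from each row, up to a small error.

Let $F_q$ be the Fejér kernel of degree $q-1$ on $\mathbb R/\mathbb Z$. It is a probability density with mass at most $1/(2qs)$ outside $[-s,s]$. With $q_0=\lceil M/\eta\rceil$ and $q_1=\lceil Q/\eta\rceil$, define
$$H(\theta_0,\dots,\theta_M)=\frac1M\sum_{j=1}^MF_{q_0}(\theta_0-j/M)\,F_{q_1}(\theta_j).$$
Choose $\omega\in\mathbb R^{M+1}$ with rationally independent entries. For $\nu>0$, set
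$$g(t)=c_\nu\,\nu e^{-\nu t}H(\omega t),$$
where $c_\nu$ makes the integral of $g$ equal to one. This is a nonnegative, stable impulse response of order at most $4Mq_0q_1\le n$. By Weyl's equidistribution theorem, $c_\nu\to1$ as $\nu\to0$.

Define a step function $U_a$ on the torus as follows. It equals $a_{jl}$ when $\theta_0$ lies in the arc of length $1/M$ centered at $j/M$ and $\theta_j$ lies in the arc of length $1/Q$ centered at $l/Q$. With $T=\nu^{-2}$, apply the input
$$u_a(T-s)=U_a(\omega s)\quad(0\le s\le T),\qquad u_a(t)=0\quad(t>T).$$
For fixed $t>0$, Weyl's theorem for Riemann integrable functions, applied to Abel means, gives
$$\lim_{\nu\to0}(g*u_a)(T+t)=\int H(\omega t+\theta)\,U_a(\theta)\,d\theta. \tag{A.7}$$

Let $\mathbf l=(l_1,\dots,l_M)\in\{1,\dots,Q\}^M$, and replace $\omega t$ in this integral by $(0,-l_1/Q,\dots,-l_M/Q)$. The $j$-th product of kernels then has mass at least $1-2\eta$ on a set where $U_a=a_{jl_j}$. The integral is therefore within $4\eta$ of $M^{-1}\sum_ja_{jl_j}$.

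By Kronecker's theorem, there is $t_{\mathbf l}>0$ for which $\omega t_{\mathbf l}$ is arbitrarily close to this point of the torus. There are finitely many $a$ and $\mathbf l$. Choosing first the times $t_{\mathbf l}$ and then $\nu$, we obtain
$$\Big|(g*u_a)(T+t_{\mathbf l})-\frac1M\sum_ja_{jl_j}\Big|\le5\eta\quad\text{for all }a\text{ and }\mathbf l. \tag{A.8}$$

**Step 3: the dimension bound.** Given a lifted model of accuracy $\varepsilon$, let $G_{\mathbf l}(a)$ be its output at time $T+t_{\mathbf l}$ under $u_a$. The input vanishes after $T$, so each $G_{\mathbf l}$ is an affine function of $z(T)$. Put $\Psi_{\mathbf l}(a)=\psi(a_{1l_1},\dots,a_{Ml_M})$. By Step 1 and (A.8),
$$\langle G_{\mathbf l},\Psi_{\mathbf l}\rangle\ge\frac{\varepsilon'-\varepsilon}2,\qquad\|G_{\mathbf l}\|_2\le\max|f|+\varepsilon.$$

The Gram matrix of the $\Psi_{\mathbf l}$ has the nonnegative entries
$$\langle\Psi_{\mathbf l},\Psi_{\mathbf l'}\rangle=\sum_{I\subseteq\{j:\,l_j=l'_j\}}\hat\psi(I)^2.$$
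Its row sums, and hence its eigenvalues, are at most $\|\psi\|_2^2Q^{M-d}$. Lemma A.1 therefore applies with $s=\|\psi\|_2^2Q^{-d}$ and gives
$$N+1\ge\frac{(\varepsilon'-\varepsilon)^2}{4(\max|f|+\varepsilon)^2\|\psi\|_2^2}\;Q^d.$$
Since $M$, $\eta$, and $\psi$ do not depend on $n$, this is the required bound. ∎
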